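\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{indentfirst}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cons}{{\circ}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\IL}{\mathsf{IL}}
\newcommand{\DM}{\mathsf{DM}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Fix}{\mathrm{Fix}}

\begin{document}

\title{The price of ordering (in)consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This article determines how far the construction of the 5-valued logic LFI3 can be carried along the hierarchy L$_n^k$ of Coniglio and Ongaratto. We consider the extensions of L$_n^k$ that keep two features of LFI3: they leave the variables free to take all consistency states, and they allow replacement according to the laws of lattices with an involutive negation. For Kleene lattices, De Morgan lattices and arbitrary involutive lattices, we compute the exact least number of truth values of such an extension, for all $n\geq 0$ and $1\leq k\leq n+1$. The lower bounds hold for non-deterministic matrices and are attained by deterministic ones. For the strongest logics L$_n^{n+1}$, the expected Fibonacci sequence $3,5,8,13,\ldots$ stops at LFI3, and the De Morgan minima are $3,5,9,14,24,39,\ldots$ The proof uses the fact that a finite De Morgan lattice with $r$ fixed points has at least $r^2$ elements, with equality exactly for full twist structures. Finally, for $n\geq 3$ we attain the De Morgan minimum for L$_n^{n+1}$ with a logic that is maximal with respect to LFI3.
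\end{abstract}

\section{Introduction}

A Logic of Formal Inconsistency (LFI) tolerates contradictions, but has a connective $\circ$ that marks the formulas which are to be treated classically \cite{CC}. Since $\cons\alpha$ is again a formula, it may be contradictory in its turn. Coniglio and Ongaratto \cite{CO} regulate this regress with their Logics of Controlled Consistency L$_n^k$. The axiom $\cons^{n+2}\alpha$ stops the regress, and $k$ says for how many iterations of $\circ$ the formulas $\alpha$ and $\neg\alpha$ must agree. The strongest logic of level $n$ is L$_n^{n+1}$. At level $n$ a formula can be in $\Phi_{n+4}$ states, called snapshots, where $\Phi_m$ is the $m$-th Fibonacci number.

For L$_1^2$, they arrange the five snapshots in a chain that is reversed by negation, and read conjunction and disjunction as minimum and maximum. The result is LFI3, a logic that is maximal with respect to the 3-valued LFI1 \cite{CMA} and has a definable congruence and recovery operators. In their last section they anticipate that the method will also produce LFIs with 8 values, 13 values, and so on.

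Two features of this method can be stated without mentioning truth tables. First, no snapshot is lost: LFI3 says nothing new about the states of the variables. We call such an extension \emph{faithful}. Second, the lattice laws, double negation and the De Morgan laws can be applied inside any formula, even under $\circ$. Each feature is easy to obtain alone. LFI1 extends every L$_n^k$ and has the second, while an arbitrary deterministic choice of admissible outputs on the snapshots gives the first. We ask how many truth values are needed to have both.

We answer this exactly for three sets of laws: those of Kleene lattices (which include the chains), of De Morgan lattices, and of all involutive lattices. For $k=1,2$, the $\Phi_{n+4}$ snapshots can always be arranged in a suitable chain. For $5\leq k\leq n+1$ they never can. With De Morgan lattices, $\Phi_{n+4}$ values suffice up to $k=n/2+O(1)$, and the precise boundary depends on $n$ modulo $3$. For L$_n^{n+1}$ with $n\geq2$ they do not suffice even without distributivity. The first minima for L$_n^{n+1}$ are as follows.

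\begin{center}
\begin{tabular}{l|rrrrrrr}
$n$ & 0&1&2&3&4&5&6\\\hline
snapshots &3&5&8&13&21&34&55\\
involutive lattices &3&5&9&14&22&35&56\\
De Morgan lattices &3&5&9&14&24&39&64\\
Kleene lattices &3&5&9&15&25&41&67
\end{tabular}
\end{center}

Paraconsistent matrices of Fibonacci size, built on binary words like those below, also occur in the work of Eisenberg and Fern\'andez \cite{EF}. Their logics iterate negation, in a language with negation and implication only, and no lattice laws are required. In the opposite direction, replacement of \emph{all} provable equivalents is too strong for our purpose: together with both double negation axioms, it leaves no finite paraconsistent algebraic model (see Coniglio and Mallea \cite{CM}). Our lower bounds come from counting fixed points of negation, a topic studied for finite De Morgan algebras by Varlet \cite{Va}. The inequality we need generalizes one of Zhao \cite{Zh} on independent sets in graphs, and our proof of it is an algebraic form of his swapping argument.

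Finally, we show that minimality is compatible with the other good properties of LFI3. For each $n\geq3$ we construct a faithful De Morgan extension of L$_n^{n+1}$ of least size which is maximal with respect to LFI3, recovers it, and has a definable congruence. A chain with the implication of LFI3 cannot achieve this maximality, whatever its size.

\section*{A Description of L$_n^k$ by Binary Words}

Let $\mathcal L_\Sigma$ be the algebra of formulas over $\Sigma=\{\land,\lor,\to,\neg,\circ\}$, and let $\alpha\leftrightarrow\beta$ abbreviate $(\alpha\to\beta)\land(\beta\to\alpha)$. We put $\Phi_{-1}=1$, $\Phi_0=0$ and $\Phi_{m+1}=\Phi_m+\Phi_{m-1}$.

\begin{definition}[{\cite[Definition 4]{CO}}]
For $n\geq0$ and $k\geq1$, L$_n^k$ is classical positive logic, with modus ponens as its only rule, plus the schemas
\[\begin{array}{ll@{\qquad}ll}
(TND)&\alpha\lor\neg\alpha & (cc^n)&\cons^{n+2}\alpha\\
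(bc1)&\cons\alpha\to(\alpha\to(\neg\alpha\to\beta)) & (dn)&\neg\neg\alpha\leftrightarrow\alpha\\
(ciw)&\cons\alpha\lor(\alpha\land\neg\alpha) & (ip^j)&\neg\cons^j\neg\alpha\leftrightarrow\neg\cons^j\alpha\quad(1\leq j<k).
\end{array}\]
\end{definition}

By the Fixed Point Theorem of \cite{CO}, L$_n^k=$ L$_n^{n+1}$ for $k>n+1$. From now on we assume $1\leq k\leq n+1$.

A \emph{bivaluation} is a map $\vartheta:\mathcal L_\Sigma\to\{0,1\}$ that is classical on $\land,\lor,\to$, gives $1$ to all axioms of L$_n^k$, and is not constant. If $\Gamma\nvdash_{L_n^k}\alpha$, then some bivaluation satisfies $\Gamma$ and falsifies $\alpha$. As usual, one takes the characteristic function of a superset of $\Gamma$ that is maximal non-trivial with respect to $\alpha$ \cite[Section 2.2]{CC}.

We will describe the state of $\alpha$ by recording which of the formulas $\alpha,\cons\alpha,\cons^2\alpha,\ldots$ \emph{fail}.

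\begin{definition}
The set $S_n$ of \emph{snapshots} consists of the binary sequences $x=x_0x_1\ldots$ with no two consecutive $1$s and with $x_j=0$ for $j\geq n+2$. A snapshot is \emph{true}, \emph{contradictory} or \emph{false} according as it begins with $00$, $01$ or $10$. We put
\[\sigma x=x_1x_2x_3\ldots,\qquad \bar x=(1-x_0-x_1)\,x_1x_2\ldots,\]
and we write $x\approx_k y$ if $x_j=y_j$ for $0\leq j\leq k$.
\end{definition}

There are $\Phi_{m+2}$ binary words of length $m$ without consecutive $1$s. Hence $|S_n|=\Phi_{n+4}$, with $\Phi_{n+2}$ true, $\Phi_{n+2}$ false and $\Phi_{n+1}$ contradictory snapshots. The map $x\mapsto\bar x$ exchanges true and false snapshots and fixes the contradictory ones. On $S_n$, the relation $\approx_{n+1}$ is equality. We omit final zeros, so that the five values of LFI3 are
\[T=0,\qquad t=001,\qquad b=01,\qquad f=101,\qquad F=1.\]
In the matrix of LFI3, $\land$ and $\lor$ come from the order $F<f<b<t<T$, the designated values are $b,t,T$, and $\neg x=\bar x$, $\cons x=\sigma x$. Its implication is
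\begin{equation}\label{imp}
a\to c=(\neg a\land\cons a)\lor c .
\end{equation}

\begin{definition}
A \emph{labelled algebra} for L$_n^k$ is a $\Sigma$-algebra $A$ with a map $\lambda:A\to S_n$ such that, for $D=\{a:\lambda(a)_0=0\}$:
\[\begin{array}{ll}
(L1)&\text{the characteristic function of $D$ is classical on }\land,\lor,\to;\\
(L2)&\lambda(\cons a)=\sigma\lambda(a);\\
(L3)&\lambda(\neg a)\approx_k\overline{\lambda(a)}.
\end{array}\]
It is \emph{full} if $\lambda$ is onto. Its logic is that of the matrix $\langle A,D\rangle$.
\end{definition}

If $\lambda(a)=x$, then (L2) and (L3) give, for every $j\geq0$,
\begin{equation}\label{read}
\cons^ja\in D\iff x_j=0,\qquad\qquad \neg\cons^ja\in D\iff x_j+x_{j+1}=1 .
\end{equation}
Thus a word carries the same information as the values of $\alpha,\neg\alpha,\neg\cons\alpha,\ldots,\neg\cons^n\alpha$, which for $n=1$ are the coordinates used in \cite{CO}.

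\begin{lemma}\label{labels}
The logic of a labelled algebra extends L$_n^k$. Conversely, for any bivaluation $\vartheta$, the map given by $\lambda_\vartheta(\alpha)_j=1-\vartheta(\cons^j\alpha)$ makes $\mathcal L_\Sigma$ a labelled algebra.
\end{lemma}

\begin{proof}
Positive logic and modus ponens hold by (L1). Let $x=\lambda(a)$ and $y=\lambda(\neg a)$. By \eqref{read}, (TND) and (cc$^n$) hold, and $a,\neg a\in D$ iff $x_1=1$ iff $\cons a\notin D$. This gives (bc1) and (ciw). We also have $y_0=1-x_0-x_1$, while (dn) and (ip$^j$) say respectively that
\[y_0+y_1=1-x_0,\qquad y_j+y_{j+1}=x_j+x_{j+1}\quad(1\leq j<k).\]
Given the value of $y_0$, these equations are equivalent to $y_j=x_j$ for $1\leq j\leq k$. So they hold by (L3).

For the converse, let $x=\lambda_\vartheta(\alpha)$. By (bc1) and (ciw), $x_{j+1}=1$ iff both $\cons^j\alpha$ and $\neg\cons^j\alpha$ hold. Together with (cc$^n$) this gives $x\in S_n$, and together with (TND) it gives \eqref{read}. Conditions (L1) and (L2) are immediate, and (L3) follows from the equivalence just noted.
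\end{proof}

\begin{definition}
A formula is \emph{basic} if it is built with $\land,\lor,\to$ from formulas $\cons^jp$ and $\neg\cons^jp$, where $j\geq0$ and $p$ ranges over the variables. An extension of L$_n^k$ over $\Sigma$ is \emph{faithful} if all its basic theorems are theorems of L$_n^k$.
\end{definition}

\begin{lemma}\label{faithful}
The logic of a full labelled algebra is a faithful extension of L$_n^k$.
\end{lemma}

\begin{proof}
Suppose that a bivaluation $\vartheta$ falsifies a basic formula $\beta$. Assign to each variable $p$ an element with label $\lambda_\vartheta(p)$. By \eqref{read} and (L1), the value of $\beta$ is not designated.
\end{proof}

The simplest full labelled algebra is $S_n$ itself, with $\lambda$ the identity, $\neg x=\bar x$, $\cons x=\sigma x$, and binary operations taking the value $T$ or $F$ as (L1) requires. It is not a lattice for these operations, since $b\land b=T$.

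\section*{Replacement: why non-determinism does not help}

An \emph{involutive lattice} is a lattice with an order-reversing map $\neg$ such that $\neg\neg a=a$. It is a \emph{De Morgan lattice} if it is distributive, and a \emph{Kleene lattice} if moreover $a\land\neg a\leq c\lor\neg c$ for all $a,c$ \cite{Ka}. These varieties will be denoted by $\IL\supset\DM\supset\KL$, and $\V$ will always be one of them. Every involutive chain belongs to $\KL$.

A \emph{context} $\chi(\cdot)$ is a formula with exactly one hole.

\begin{definition}
A logic $L$ has \emph{$\V$-replacement} if $\vdash_L\chi(\alpha)\leftrightarrow\chi(\beta)$ for every context $\chi$ and every substitution instance $\alpha=\beta$ of an identity in $\land,\lor,\neg$ that is valid in $\V$.
\end{definition}

The logic of a labelled algebra whose $\{\land,\lor,\neg\}$-reduct is in $\V$ has $\V$-replacement. In particular, LFI3 is a faithful extension of L$_1^2$ with $\KL$-replacement.

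Recall that in a non-deterministic matrix (Nmatrix) each entry of a truth table is a non-empty set of values, from which a valuation must choose. A partial valuation that is defined on a set closed under subformulas and respects the tables extends to a valuation \cite{AL}. Ordinary matrices and swap structures are special cases.

\begin{theorem}\label{det}
Suppose that the logic $L$ of an Nmatrix with $m<\infty$ values is a faithful extension of L$_n^k$ with $\V$-replacement. Then there is a full labelled algebra for L$_n^k$ with at most $m$ elements whose $\{\land,\lor,\neg\}$-reduct is in $\V$.
\end{theorem}

\begin{proof}
Take distinct variables $p_x$ for $x\in S_n$, and consider the basic formula
\[\Psi=\bigwedge\{\cons^jp_x: x_j=0\}\ \to\ \bigvee\{\cons^jp_x:x_j=1\},\]
where $x$ ranges over $S_n$ and $0\leq j\leq n+1$. It fails in the labelled algebra $S_n$ under $p_x\mapsto x$. So it is not a theorem of L$_n^k$ and, by faithfulness, not a theorem of $L$. Let $v$ be a valuation in the Nmatrix that does not designate $\Psi$, and let $\Gamma$ be the set of formulas that $v$ designates. Then $\Gamma$ contains the theorems of $L$, and $\Gamma\nvdash_{L_n^k}\Psi$. Choose a bivaluation $\vartheta$ that satisfies $\Gamma$ and falsifies $\Psi$. Then $\lambda_\vartheta(p_x)=x$ for all $x$.

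Let $\alpha\mathrel\Omega\beta$ mean that $\vartheta(\chi(\alpha))=\vartheta(\chi(\beta))$ for every context $\chi$. This is a congruence on $\mathcal L_\Sigma$ (the Leibniz congruence of $\vartheta$), and $\lambda_\vartheta$ is constant on its classes. By Lemma~\ref{labels}, $\mathcal L_\Sigma/\Omega$ is a full labelled algebra. By $\V$-replacement, its reduct is in $\V$. It remains to count the classes.

For each $\alpha$, choose a value $c(\alpha)$ that $v$ takes at $\neg^{2i}\alpha$ for infinitely many $i$. We claim that
\[v(\beta)=c(\alpha)\quad\text{implies}\quad\alpha\mathrel\Omega\beta .\]
Fix a context $\chi$, and let $\theta(\cdot)$ be either of the contexts $\chi(\alpha)\to\chi(\cdot)$ and $\chi(\cdot)\to\chi(\alpha)$. Choose $\gamma=\neg^{2i}\alpha$ such that $v(\gamma)=v(\beta)$ and $\gamma$ is longer than every hole-free subformula of $\theta$. Each subformula of $\theta(\gamma)$ is of one of three kinds: a subformula of $\gamma$; a hole-free subformula of $\theta$; or $\psi(\gamma)$, for a subcontext $\psi$ of $\theta$ other than the hole itself. Those of the third kind have distinct lengths and are longer than all the others. Hence we may define $w$ to agree with $v$ on the first two kinds, and put $w(\psi(\gamma))=v(\psi(\beta))$.

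Since $v(\gamma)=v(\beta)$, the map $w$ respects the tables, and so it extends to a valuation. By replacement, $\theta(\gamma)$ is a theorem of $L$. Thus $v(\theta(\beta))=w(\theta(\gamma))$ is designated, and $\vartheta(\theta(\beta))=1$. The two choices of $\theta$ give $\vartheta(\chi(\alpha))=\vartheta(\chi(\beta))$, which proves the claim.

If $c(\alpha)=c(\alpha')$, take any $\beta$ with this value. Then $\alpha\mathrel\Omega\beta$ and $\alpha'\mathrel\Omega\beta$. Therefore $\Omega$ has at most $m$ classes.
\end{proof}

\noindent\textbf{Example} Two witnesses contradict each other about $p$. In one trial, everybody agrees that $p$ is unreliable and no further question is disputed, so the snapshot is $01$. In another trial, the reliability of that very verdict is both affirmed and denied, so the snapshot is $0101$. In L$_2^3$, the formulas $p$ and $\neg p$ have the same snapshot in each trial. If the truth values were just the eight snapshots, these two values $a,c$ would be fixed by negation. Then $a\land c$ would be contradictory, hence fixed as well, and $a\land c=\neg(a\land c)=a\lor c$. In a lattice this forces $a=c$. So a ninth value is needed.

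\section*{Fixed Points of Negation and Twist Structures}

The example suggests asking how many fixed points a small involutive lattice can have. Write $\Fix(K)=\{a\in K:\neg a=a\}$. For a distributive lattice $H$, the \emph{full twist structure} $H^{\bowtie}$, which goes back to Kalman \cite{Ka}, is the De Morgan lattice on $H\times H$ with
\[(a,c)\land(a',c')=(a\land a',c\lor c'),\quad (a,c)\lor(a',c')=(a\lor a',c\land c'),\quad\neg(a,c)=(c,a).\]

\begin{theorem}\label{square}
Every finite De Morgan lattice $K$ satisfies $|\Fix(K)|^2\leq|K|$. Equality holds if and only if $K$ is isomorphic to a full twist structure.
\end{theorem}

\begin{proof}
For $a\in K$, let
\[P_a=\{(x,y)\in\Fix(K)^2:x\land y=a\},\qquad Q_a=\{w\in K:w\land\neg w=a\}.\]
Then $\sum_a|P_a|=|\Fix(K)|^2$ and $\sum_a|Q_a|=|K|$. For the inequality, it suffices to show that $|P_a|=|Q_a|$ whenever $P_a\neq\emptyset$.

If $(x,y)\in P_a$, then $\neg a=x\lor y\geq a$. The interval $[a,\neg a]$ is closed under $\neg$. By distributivity, its complemented elements form a Boolean algebra $B$. Write $w'$ for complement and $+$ for symmetric difference in $B$. Both $\neg$ and $'$ are order-reversing bijections of $B$, so $\tau(w)=(\neg w)'$ is an automorphism of $B$. Hence $\delta(w)=w+\tau(w)$ is an endomorphism of the group $(B,+)$.

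If $w\land\neg w=a$, then also $w\lor\neg w=\neg a$. Thus $w\in Q_a$ iff $w\in B$ and $\neg w=w'$. That is, $Q_a=\delta^{-1}(0_B)$.

If $x\in B$ is fixed by $\neg$, so is $x'$, because $\neg(x')$ is also a complement of $x$. Thus $P_a$ consists of the pairs $(x,x')$ with $x\in B$ and $\neg x=x$. The last equation says that $\tau(x)=x'$, that is, $\delta(x)=1_B$. So $P_a$ is in bijection with $\delta^{-1}(1_B)$. This set is non-empty, hence a coset of $\delta^{-1}(0_B)$, and $|P_a|=|Q_a|$.

Suppose that equality holds, and let $0,1$ be the bounds of $K$. Since $0\in Q_0$, we must have $P_0\neq\emptyset$. So some fixed point $x$ has a complement in $K$. Then $w\mapsto(w\land x,w\lor x)$ is a lattice isomorphism of $K$ onto $[0,x]\times[x,1]$, and $\neg$ maps $[x,1]$ dually onto $[0,x]$. Consequently $w\mapsto(w\land x,\neg w\land x)$ is an isomorphism of $K$ onto $[0,x]^{\bowtie}$. Conversely, $H^{\bowtie}$ has $|H|^2$ elements and $|H|$ fixed points.
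\end{proof}

\noindent\textbf{Remark} Given a graph $X$, order two copies of its vertex set by putting $(x,0)<(y,1)$ for each edge $xy$. The down-sets form a De Morgan lattice, where negation exchanges the copies and takes the complement. For this lattice, the inequality of Theorem~\ref{square} is Zhao's inequality $i(X)^2\leq i(X\times K_2)$ between numbers of independent sets \cite{Zh}. The coset in the proof plays the role of his swapping bijection.

\medskip
Put $\ell_\V(r)=r$ for $r=0,1$. For $r\geq2$, put
\[\ell_\IL(r)=r+2,\qquad\ell_\DM(r)=r^2,\qquad\ell_\KL(r)=\infty .\]
Each of these functions is non-decreasing.

\begin{corollary}\label{sizes}
Let $m\geq1$ and $r\geq0$. Some member of $\V$ has $m$ elements and exactly $r$ fixed points if and only if $m\equiv r\pmod2$ and $m\geq\ell_\V(r)$. For $\V=\KL$ it can be taken to be a chain.
\end{corollary}

\begin{proof}
The parity condition holds for any involution. Let $r\geq2$. The bounds of the lattice are then not fixed, so $m\geq r+2$. In $\DM$, Theorem~\ref{square} gives $m\geq r^2$. In $\KL$ this case cannot occur, since any fixed points $a,c$ satisfy $a\leq c\leq a$.

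Conversely, for $r\leq1$ take the chain with $m$ elements. For $r\geq2$, start in $\IL$ with an antichain of $r$ fixed points between a bottom and a top. In $\DM$, start with $H^{\bowtie}$ for an $r$-element chain $H$. Then repeatedly add a new bottom and a new top, exchanged by $\neg$.
\end{proof}

\section*{L$_n^k$: the least lattice-based extensions}

Call a $\approx_k$-class of contradictory snapshots a \emph{block}. By (L3), negation cannot move a value out of its block, so the blocks of odd size tend to produce fixed points. Let
\[h=h(n,k)\ \text{ be the largest integer such that } h\leq k\ \text{ and }\ h\equiv n+1\pmod 3 .\]
Thus $k-2\leq h\leq k$.

\begin{lemma}\label{odd}
Exactly $\Phi_h$ blocks have odd size.
\end{lemma}

\begin{proof}
A block is determined by a prefix $x_0\ldots x_k$ that begins with $01$. By induction on $k$, there are $\Phi_{k-1}$ such prefixes ending in $0$ and $\Phi_{k-2}$ ending in $1$. With $d=n+1-k$, the corresponding blocks have sizes $\Phi_{d+2}$ and $\Phi_{d+1}$. Now $\Phi_m$ is even iff $3$ divides $m$. So for $d\equiv0,1,2\pmod3$ the number of odd blocks is $\Phi_k$, $\Phi_{k-2}$, $\Phi_{k-1}$, respectively. In each case the index is $h$.
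\end{proof}

For the upper bounds we replace the three parts $\{F,f\}$, $\{b\}$ and $\{t,T\}$ of the LFI3 chain by lattices.

\begin{definition}\label{sum}
Let $U$ be a distributive lattice on the set of true snapshots. Let $G$ be a finite involutive lattice, with a map $\lambda$ onto the contradictory snapshots such that $\lambda(\neg a)\approx_k\lambda(a)$. Order the set $\bar U$ of false snapshots by $\bar x\leq\bar y$ iff $y\leq x$. The algebra $A(U,G)$ is the linear sum
\[\bar U<G<U,\]
with $\lambda(x)=x$ and $\neg x=\bar x$ for $x\in U\cup\bar U$. For $\cons a$ we choose any element with label $\sigma\lambda(a)$, and $\to$ is defined by \eqref{imp}.
\end{definition}

\begin{lemma}\label{sumlemma}
$A(U,G)$ is a full labelled algebra with $2\Phi_{n+2}+|G|$ elements. Its reduct is an involutive lattice, which is distributive if $G$ is, and is a chain if $U$ and $G$ are.
\end{lemma}

\begin{proof}
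Only (L1) needs comment. The set $D=G\cup U$ is a filter and its complement is an ideal, which settles $\land$ and $\lor$. If $\lambda(a)=x$, then $\neg a\land\cons a\in D$ iff $x_0+x_1=1$ and $x_1=0$, that is, iff $a\notin D$. This settles $\to$.
\end{proof}

\begin{definition}
$\mu_\V(n,k)$ is the least number of values of an Nmatrix whose logic is a faithful extension of L$_n^k$ with $\V$-replacement.
\end{definition}

\begin{theorem}[Exact size]\label{main}
Let $1\leq k\leq n+1$ and $\V\in\{\IL,\DM,\KL\}$. Let $e_\V$ be the least $e\in\{0,\ldots,\Phi_h\}$ such that
\begin{equation}\label{cond}
\ell_\V(\Phi_h-e)\leq\Phi_{n+1}+e .
\end{equation}
Then $\mu_\V(n,k)=\Phi_{n+4}+e_\V$. The minimum is attained by a deterministic matrix with reduct in $\V$, and for $\V=\KL$ by a chain.
\end{theorem}

\begin{proof}
The number $e_\V$ exists because $e=\Phi_h$ satisfies \eqref{cond}.

\emph{Lower bound.} By Theorem~\ref{det}, it suffices to consider a finite full labelled algebra $A$ with reduct in $\V$. Let $G$ be the set of its elements with contradictory label. By \eqref{read}, $G=\{a:a\in D\text{ and }\neg a\in D\}$. By (L1) and the De Morgan laws, $G$ is closed under $\land,\lor,\neg$, and so $G\in\V$. Write $|G|=\Phi_{n+1}+e$. Fullness gives $e\geq0$ and
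\[|A|\geq2\Phi_{n+2}+|G|=\Phi_{n+4}+e.\]
We must show that $e\geq e_\V$, and we may assume $e\leq\Phi_h$.

Every block $X$ has $|\lambda^{-1}(X)|\geq|X|$, and the inequality is strict for at most $e$ blocks. By Lemma~\ref{odd}, at least $\Phi_h-e$ of the sets $\lambda^{-1}(X)$ have odd size. Each is closed under the involution $\neg$ by (L3), and so contains a fixed point. Corollary~\ref{sizes}, applied to $G$, now gives \eqref{cond}. Hence $e\geq e_\V$.

\emph{Upper bound.} Let $e=e_\V$ and $r=\Phi_h-e$. List the contradictory snapshots, and repeat one snapshot from each of $e$ odd blocks. The list has $m=\Phi_{n+1}+e$ entries, and exactly $r$ blocks contribute an odd number of them. So the entries can be paired within their blocks, with $r$ entries left over. In particular $m\equiv r\pmod2$.

By \eqref{cond} and Corollary~\ref{sizes}, some $G\in\V$ has $m$ elements and $r$ fixed points; for $\V=\KL$ we take a chain. Label the fixed points with the unpaired entries, and the two-element orbits of $\neg$ with the pairs. Order $U$ linearly. By Lemmas~\ref{sumlemma} and~\ref{faithful}, $A(U,G)$ is as required.
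\end{proof}

We can now say when the Fibonacci number of values is enough.

\begin{corollary}\label{threshold}
Let $1\leq k\leq n+1$.
\begin{enumerate}
\item $\mu_\KL(n,k)=\Phi_{n+4}$ iff $h\leq2$. Explicitly: $k\leq2$; or $k=3$ and $n\not\equiv2\pmod3$; or $k=4$ and $n\equiv1\pmod3$.
\item $\mu_\DM(n,k)=\Phi_{n+4}$ iff $2h\leq n+2$ or $(n,k)=(1,2)$.
\item $\mu_\IL(n,k)=\Phi_{n+4}$ iff $k\leq n$ or $n\leq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The condition is $\ell_\V(\Phi_h)\leq\Phi_{n+1}$. If $h\leq2$, then $\Phi_h\leq1$ and it holds for every $\V$. In this case $2h\leq n+2$ unless $(n,k)=(1,2)$, and $k=n+1$ implies $n\leq1$.

Let $h\geq3$, so that $\Phi_h\geq2$. The condition fails for $\KL$. For $\DM$, the standard identities
\[\Phi_{2h-2}=\Phi_h^2-\Phi_{h-2}^2,\qquad\Phi_{2h-1}=\Phi_h^2+\Phi_{h-1}^2\]
give $\Phi_{2h-2}<\Phi_h^2<\Phi_{2h-1}$. So the condition holds iff $n+1\geq2h-1$. For $\IL$, if $k\leq n$ then $h\leq n-2$, and $\Phi_h+2\leq\Phi_{h+3}\leq\Phi_{n+1}$. If $k=n+1$, then $h=n+1$ and the condition fails.
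\end{proof}

Thus $\Phi_{n+4}$ values suffice in the De Morgan case when $2k\leq n+2$, and do not suffice when $2k>n+6$. The only exception to the rule $2h\leq n+2$ in the entire hierarchy is L$_1^2$, the logic on which LFI3 is built. For the strongest logic of each level we have $h=n+1$, and the answer is the following.

\begin{corollary}\label{top}
Let $r_n$ be the largest $r$ such that $r(r+1)/2\leq\Phi_{n+1}$. Then
\[\mu_\KL(n,n+1)=2\Phi_{n+3}-1,\qquad\mu_\DM(n,n+1)=2\Phi_{n+3}-r_n,\]
and $\mu_\IL(n,n+1)=\Phi_{n+4}+1$ for $n\geq2$.
\end{corollary}

\begin{proof}
Put $r=\Phi_{n+1}-e$. Then $\Phi_{n+4}+e=2\Phi_{n+3}-r$, and \eqref{cond} becomes $\ell_\V(r)+r\leq2\Phi_{n+1}$. The largest solution $r\leq\Phi_{n+1}$ is $1$ for $\KL$ and $r_n$ for $\DM$. For $\IL$ and $n\geq2$ it is $\Phi_{n+1}-1$.
\end{proof}

\section*{M$_n$: a maximal sublogic of LFI3}

A proper sublogic $L_1$ of $L_2$ is \emph{maximal} with respect to $L_2$ if adding to $L_1$, as a schema, any theorem of $L_2$ that it lacks yields $L_2$. LFI3 is maximal with respect to LFI1 \cite{CO}. We first observe that chains cannot repeat this below LFI3. Throughout this section $k=n+1$.

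\begin{theorem}\label{nochain}
Let $n\geq2$, and let $A$ be a full labelled algebra for L$_n^{n+1}$ whose reduct is an involutive chain and whose implication is \eqref{imp}. Then the logic of $A$ is not maximal with respect to LFI3.
\end{theorem}

\begin{proof}
The formula $\varphi=\cons p\lor\cons^3p$ fails exactly at the labels with $x_1=x_3=1$. So it is valid in LFI3 and not in $A$. The set $S_1\cup\{0001,1001\}$ is closed under $\sigma$ and $x\mapsto\bar x$. Since $A$ is a chain, the elements with these labels form a subalgebra. This subalgebra is a model of the logic of $A$ and of all instances of $\varphi$. But it refutes $\cons^3p$, which is a theorem of LFI3.
\end{proof}

In a lattice that is not a chain, meets and joins can produce new snapshots. We will arrange that they produce all of them, in order to apply the following criterion.

\begin{lemma}[{\cite[Theorem 2.4]{CEGG}}]\label{criterion}
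Let $L_1,L_2$ be distinct logics given by finite matrices $\langle A_1,D_1\rangle$ and $\langle A_2,D_1\cap A_2\rangle$, where $A_2$ is a subalgebra of $A_1$. Suppose that:
\begin{enumerate}
\item $A_2$ has a subalgebra $\{0,1\}$ with $0\notin D_1$ and $1\in D_1$;
\item the constant functions $0$ and $1$ on $A_1$ are defined by formulas in one variable;
\item every element of $A_1\setminus A_2$ generates $A_1$.
\end{enumerate}
Then $L_1$ is maximal with respect to $L_2$.
\end{lemma}

Fix $n\geq3$. The \emph{depth} of a snapshot other than $T$ is the position of its last $1$, counted from $0$. A snapshot is \emph{deep} if its depth is $n+1$. The operator $\circ$ never outputs a deep snapshot, so these have to be reached by the lattice operations.

We begin with the true snapshots. Let $u=0001$. There are $m=\Phi_n\geq2$ deep true snapshots, each of the form $000w$ or $0010w$. Define
\[\pi(000w)=00w,\qquad\pi(0010w)=00w .\]
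Thus $\pi(z)$ is $\sigma z$, of depth $n$, in the first case, and $\overline{\sigma^2z}$, of depth $n-1$, in the second. Hence $\pi$ is injective, and its values are true snapshots that are neither deep nor equal to $T$. Enumerate the deep true snapshots as $z_1,\ldots,z_m$, putting last the at most two with $\pi(z)\in\{t,u\}$.

\begin{definition}
In the product of chains $\{1,\ldots,m\}\times\{0,1\}$, make the identifications
\[z_1=(1,0),\quad t=(1,1),\quad u=(m,0),\quad z_2=(m,1),\]
\[\pi(z_i)=(i+1,0),\quad z_{i+2}=(i+1,1)\qquad(1\leq i\leq m-2).\]
The lattice $U_n$ consists of this product with the remaining true snapshots placed above it in a chain, with $T$ on top.
\end{definition}

The $2m$ snapshots displayed are distinct, by the choice of the enumeration. So $U_n$ is a distributive lattice on the true snapshots, and in it
\begin{equation}\label{ladder}
z_1=t\land u,\qquad z_2=t\lor u,\qquad z_{i+2}=\pi(z_i)\lor t .
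\end{equation}

We turn to the contradictory snapshots. Let $r=r_n\geq2$ and $d=\Phi_{n+1}-r(r+1)/2$, so that $0\leq d\leq r$. Inside the twist structure over the chain $\{0,\ldots,r\}$, consider
\[G_n=\{(i,j):i,j<r\}\ \cup\ \{(r,j),(j,r):j<d\}.\]
This set is closed under $\neg$. It is closed under joins as well. Indeed, if a join has first coordinate $r$, then one of its arguments is $(r,j)$ with $j<d$, so the second coordinate of the join is less than $d$. If a join has second coordinate $r$, then so do both arguments, and its first coordinate is less than $d$. Hence $G_n$ is a De Morgan lattice. It has $r^2+2d=2\Phi_{n+1}-r$ elements, which fall into $\Phi_{n+1}$ orbits under $\neg$.

Let $E$ consist of the elements $(i,i)$ with $i<r$, together with $(r,d-1)$ if $d>0$. Then $E$ generates $G_n$, because
\[(i,i)\lor(j,j)=(i,j)\quad(j\leq i<r),\qquad(r,d-1)\lor(j,j)=(r,j)\quad(j<d).\]
Moreover $|E|\leq\Phi_n$. For $n=3$ we have $r=2$, $d=0$ and $|E|=2$. For $n\geq4$ we have $r<\Phi_n$, since $r\geq\Phi_n\geq3$ would give $r(r+1)/2\geq2\Phi_n>\Phi_{n+1}$.

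Exactly $\Phi_n$ contradictory snapshots are not deep. They include $01$ and $0101$, while $010^{n-1}1$ is deep. Therefore we can match the orbits of $G_n$ bijectively with the contradictory snapshots in such a way that no element of $E$ has a deep label and
\[\lambda(0,0)=01,\qquad\lambda(1,1)=0101,\qquad\lambda(1,0)=\lambda(0,1)=010^{n-1}1 .\]

\begin{definition}
For $n\geq3$, let $A_n=A(U_n,G_n)$, and let M$_n$ be its logic.
\end{definition}

Two distinct elements of $A_n$ have the same label only if they form an orbit in $G_n$. In particular $(0,0)$ is the only element with label $01$, and we identify it with $b$. The elements $F<f<b<t<T$ form a subalgebra, on which the operations and the designated values are those of LFI3.

\begin{lemma}\label{gen}
Every element of $A_n$ outside $\{T,t,b,f,F\}$ generates $A_n$.
\end{lemma}

\begin{proof}
Let $B$ be the subalgebra generated by such an element. Its label has depth at least $3$. Applying $\circ$, we find in $B$ an element whose label has depth exactly $3$, that is, one of $u$, $\neg u$ and $(1,1)$. In the last case, $B$ contains $\cons^2(1,1)=b$ and $(1,1)\lor b=(1,0)$. The element $\cons^{n-2}(1,0)$ has label $1001$ if $n=3$, and $0001$ otherwise. So in all cases $u\in B$, and hence $t=\cons u\in B$.

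Each $\pi(z_i)$ equals $\cons z_i$ or $\neg\cons^2z_i$. By \eqref{ladder} and induction, $B$ contains all the $z_i$. Every true snapshot is an iterated shift of a deep true one: for $T$ this is clear, and any other can be made deep by prefixing zeros. Thus $U_n\subseteq B$, and by negation $\bar U_n\subseteq B$.

If $x$ is contradictory and not deep, then $0x$ is a true snapshot and $\cons(0x)$ has label $x$. So $B$ contains the whole orbit with label $x$. It follows that $E\subseteq B$, and therefore $G_n\subseteq B$.
\end{proof}

We also need some defined connectives:
\[\begin{array}{lcl}
\cons^\dagger p&:=&\cons^3p\land\cdots\land\cons^{n+1}p,\\[2pt]
p\doteq q&:=&\bigwedge_{j=0}^{n+1}(\cons^jp\leftrightarrow\cons^jq),\\[2pt]
p\equiv q&:=&(p\doteq q)\land\bigwedge_{j=0}^{n}\big((p\land\cons^jp)\doteq(q\land\cons^jp)\big).
\end{array}\]

\begin{theorem}\label{maximal}
Let $n\geq3$.
\begin{enumerate}
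\item M$_n$ is a faithful extension of L$_n^{n+1}$ with $\DM$-replacement, and $|A_n|=\mu_\DM(n,n+1)$.
\item M$_n$ is maximal with respect to LFI3. In particular, LFI3 $=$ M$_n+\cons^3\alpha$.
\item $\Gamma\vdash_{LFI3}\alpha$ iff $\Gamma\cup\{\cons^\dagger p: p\text{ is a variable of }\Gamma\cup\{\alpha\}\}\vdash_{M_n}\alpha$.
\item For $a,c\in A_n$, the value $a\equiv c$ is designated iff $a=c$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Apply Lemmas~\ref{sumlemma} and~\ref{faithful}. The size is $2\Phi_{n+2}+2\Phi_{n+1}-r_n=2\Phi_{n+3}-r_n$, which is the minimum by Corollary~\ref{top}.

(2) The two logics are distinct, because $\cons^3p$ fails at $u$. The set $\{F,T\}$ is a subalgebra, and the formulas $\cons^{n+2}p$ and $\neg\cons^{n+2}p$ have the constant values $T$ and $F$. Now apply Lemmas~\ref{gen} and~\ref{criterion}.

(3) By \eqref{read}, $\cons^\dagger a$ is designated iff $a\in\{T,t,b,f,F\}$. So the added premises restrict the relevant variables precisely to the submatrix LFI3. This is the argument of the general recovery theorem in \cite{CO}.

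(4) By \eqref{read}, $a\doteq c$ is designated iff $\lambda(a)=\lambda(c)$. Hence $a\equiv a$ is designated, and $a\equiv c$ is not if the labels differ. The remaining case is $a=(i,j)$ and $c=(j,i)$ with $i\neq j$. Let $s$ be the depth of their label, so that $1\leq s\leq n+1$. Then $\cons^{s-1}a$ has label $01$ and equals $b=(0,0)$. The elements $a\land b=(0,j)$ and $c\land b=(0,i)$ lie in different orbits, so their labels differ. Thus $a\equiv c$ is not designated.
\end{proof}

\noindent\textbf{Example} The matrix of M$_3$ has 14 values. Its true part is a diamond with the incomparable elements $t$ and $u$, whose meet and join are $00001$ and $00101$, with $T$ placed above it. Its false part is the mirror image. Between them lies the four-element twist structure, whose fixed points have the labels $01$ and $0101$, and whose top and bottom share the label $01001$. That repetition is the only difference from the 13 snapshots of L$_3^4$, and by Corollary~\ref{top} no faithful extension with $\IL$-replacement has fewer values, even if non-determinism is allowed.

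\medskip
The linear method of LFI3 works at the first two levels because they have a single contradictory snapshot. From L$_2^3$ on, the strongest logic of each level distinguishes several kinds of contradiction, each invariant under negation, and a lattice can hold them all only with additional values. Theorem~\ref{main} gives the number of these values at every point of the hierarchy. Theorem~\ref{maximal} shows that, for De Morgan extensions of L$_n^{n+1}$ with $n\geq3$, maximality, recovery and a definable congruence cost nothing more.

\end{document}
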